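# Observability and ensemble Kalman filtering for the Lorenz 96 model observed at every other site

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform-in-time error bounds for filters applied to the Lorenz 96 model rely on observations so dense that the unobserved error decays by itself. This mechanism fails when only every other site is observed. We prove that the model is nevertheless observable from these sites, along every trajectory and in every even dimension $J\ge4$, for all but finitely many values of the forcing $F$. The standard value $F=8$ is never exceptional. For non-exceptional $F$, a short observation interval and small noise variance $r^2$, we deduce a uniform-in-time error bound of order $r^2$ for an ensemble Kalman filter. The filter has more than $J$ members, carries additive inflation in its ensemble, and restarts when it loses track. In contrast, for even integers $F\ge4$ and a short observation interval, there is a true trajectory on which the filter without observed–unobserved cross-covariances admits no such bound.

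## 1. Introduction

We consider the estimation of a chaotic state from noisy observations of some of its components. The ensemble Kalman filter (EnKF) corrects the remaining components through their sample covariances with the observed ones. The question is when this correction keeps the mean squared error at the order of the noise variance for all time.

For fully observed systems, such bounds go back to [1]. For the Lorenz 96 model [2] with two of every three sites observed, they are known for 3DVar [3], the Bayesian filter [4] and the EnKF [5, 6]. These proofs, like those for the Navier–Stokes equations [7], use the fact that the dynamics contracts the unobserved error. Cross-covariances are not needed there. Results without such a contraction are available for linear models [8, 9] and, locally, for uniformly hyperbolic systems with generic observation functions [10].

Takeda [6] compared the perturbed observation (PO) method [11] with and without the *covariance projection*, which discards the cross-covariances. Under the $2/3$-pattern he proved the same bound for both. Under the $1/2$-pattern, where every other site is observed, he found numerically that the non-projected method is more accurate, and he left the analysis open.

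The first obstacle is independent of the algorithm: one has to know that the data determine the state. For observations of three adjacent sites, Paulin et al. [12] recover the other sites one by one, for almost every state. Under the $1/2$-pattern, each observed equation involves two unobserved sites, so this recursion cannot start. Moreover, an almost-everywhere statement does not suffice for a uniform-in-time bound, because the attractor has measure zero.

The aim of this study is to settle observability for every trajectory and to derive its consequences for the EnKF. We show that a failure of observability would persist on an invariant complex variety, and hence would occur at an equilibrium or at infinity. Estimates with non-archimedean absolute values and a computation modulo $2$ exclude both cases for all dimensions at once.

Our contributions are the following.

1. For each even $J\ge4$ and all $F$ outside a finite set, the model and its linearization are observable under the $1/2$-pattern (Theorem 3.1). The finite set contains no nonzero even integer. This is the principal result.
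2. For such $F$, a short observation interval and small noise, the EnKF of Definition 2.1 has long-time error $\mathcal O(r^2)$ from any initial mean (Theorem 3.6). This filter needs more than $J$ members, a two-sided condition on the analysis covariance, and a restart rule.
3. For even integers $F\ge4$, a short observation interval and inflation at least proportional to the noise, the covariance projection destroys this bound at the uniform equilibrium (Theorem 3.10).

Section 2 introduces the model and the filter. Section 3 contains the results, and Section 4 discusses their limitations. Auxiliary proofs are in the appendices.

## 2. Nonlinear data assimilation problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for Euclidean and operator norms, $B(\rho)$ for the closed ball of radius $\rho$ about the origin, and $\preceq$ for the order of symmetric matrices. For $\Sigma\succ0$, let $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. Ensemble covariances are normalized by $m-1$, where $m$ is the ensemble size.

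In the algebraic arguments, $|\cdot|$ is instead a non-archimedean absolute value on a field $\mathbb K$. Thus $|a+b|\le\max(|a|,|b|)$, with equality if $|a|\ne|b|$. The largest absolute value of the entries of a vector is $\|\cdot\|$, and the residue field is $\{|a|\le1\}/\{|a|<1\}$. We use two such fields:

- the Laurent series $\mathbb C((s))$, with $|s|<1$ and residue field $\mathbb C$;
- the algebraic numbers with an extension of the $2$-adic absolute value, whose residue field has characteristic $2$.

### 2.2. State space model

Let $J=2N\ge4$. The Lorenz 96 model is

$$\dot u=Q(u)-u+F\mathbf 1,\qquad Q(u)^i=u^{i-1}(u^{i+1}-u^{i-2}),\quad i\in\mathbb Z/J\mathbb Z. \tag{2.1}$$

Write $x_j=u^{2j-1}$ and $z_j=u^{2j}$ for $j\in\mathbb Z/N\mathbb Z$. Then (2.1) reads

$$\dot x_j+x_j=F+X_j,\qquad \dot z_j+z_j=F+Z_j,$$

where $X_j=z_{j-1}(z_j-x_{j-1})$ and $Z_j=x_j(x_{j+1}-z_{j-1})$. The $1/2$-pattern observation is $Hu=x$, and we put $\Pi=H^\top H$.

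For real $F$, let $\Psi_t$ be the real flow and $\rho=\sqrt{2J}|F|$. Since $u\cdot Q(u)=0$, the ball $B(\rho')$ is forward invariant for every $\rho'\ge\rho$. Given an observation interval $\tau>0$, put $\Psi=\Psi_\tau$ and

$$u_n=\Psi(u_{n-1}),\quad u_0\in B(\rho),\qquad y_n=Hu_n+\xi_n,\quad \xi_n\overset{\text{i.i.d.}}\sim\mathcal N(0,r^2I_N).$$

### 2.3. The ensemble Kalman filter

**Definition 2.1.** Fix $m\ge J+1$, $\kappa\ge1$, an inflation $\alpha>0$ and a threshold $\eta>0$. The ensemble $V_n=[v_n^{(k)}]_{k=1}^m$ has mean $\bar v_n$ and covariance $P_n$. Start with any $\bar v_0\in B(2\rho)$ and $P_0=\alpha^2I$.

(I) *Prediction.* Let $\hat v_n$ and $\hat P_n$ be the mean and covariance of the members $\hat v_n^{(k)}=\Psi(v_{n-1}^{(k)})$. Put $\hat P_n^\alpha=\hat P_n+\alpha^2I$.

(II) *Analysis.* Put

$$d_n=y_n-H\hat v_n,\qquad K_n=\hat P_n^\alpha H^\top(H\hat P_n^\alpha H^\top+r^2I)^{-1},\qquad P_n^+=(I-K_nH)\hat P_n^\alpha .$$

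The step is *accepted* if $|d_n|\le\eta$ and $\hat v_n+K_nd_n\in B(2\rho)$. In that case choose, without using future data, any ensemble with

$$\bar v_n=\hat v_n+K_nd_n,\qquad P_n^+\preceq P_n\preceq\kappa P_n^+. \tag{2.2}$$

(III) *Restart.* Otherwise draw $\bar v_n$ uniformly from $B(2\rho)$, independently of all other randomness, and take $P_n=\alpha^2I$.

**Remark 2.1.** A square root implementation satisfies (2.2) with $\kappa=1$. For a PO implementation, draw $\zeta^{(k)}\sim\mathcal N(0,\alpha^2I)$ and $\xi^{(k)}\sim\mathcal N(0,r^2I)$, and form

$$(I-K_nH)(\hat v_n^{(k)}+\zeta^{(k)})+K_n(y_n+\xi^{(k)}).$$

The expected covariance is $P_n^+$. Recenter at $\bar v_n$, multiply the deviations by $\sqrt2$, and redraw until (2.2) holds with $\kappa=3$. Each draw succeeds with positive probability, and this probability tends to $1$ as $m\to\infty$.

The *covariance projection* replaces $\hat P_n^\alpha$ by $\Pi\hat P_n^\alpha\Pi$ in the gain. If $\alpha\ge ar$ with $a>0$, the projected gain has the form

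$$K_n=H^\top G_n,\qquad \lambda I\preceq G_n\preceq I,\qquad \lambda=\frac{a^2}{1+a^2}. \tag{2.3}$$

The projected PO method of [6] uses this gain and sets $v_n^{(k)}=\hat v_n^{(k)}+K_n(y_n+\xi_n^{(k)}-H\hat v_n^{(k)})$, with independent $\xi_n^{(k)}\sim\mathcal N(0,r^2I)$.

## 3. Error analysis

We measure the error by $S_n=\frac1m\sum_k|v_n^{(k)}-u_n|^2$.

### 3.1. Observability under the 1/2-pattern observation

**Theorem 3.1 (Observability).** For each even $J\ge4$, there is a finite set $\mathcal E_J\subset\mathbb C$ that contains no nonzero rational number with even numerator in lowest terms, such that the following holds for $F\notin\mathcal E_J$.

1. Two real or complex solutions of (2.1) with $Hu=H\tilde u$ on a time interval coincide.
2. If $\delta$ solves the linearization of (2.1) along any solution and $H\delta=0$ on a time interval, then $\delta=0$.

Suppose that one of these assertions fails. On a complex time disc we then have solutions $u=(x,z)$ and $\tilde u=(x,\tilde z)$, and a function $w\not\equiv0$, with

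$$\dot w_j+w_j=-x_jw_{j-1}, \tag{3.1}$$

$$\tilde z_jw_{j+1}+(z_{j+1}-x_j)w_j=0. \tag{3.2}$$

In the first case, $w=\tilde z-z$. In the second, $\tilde u=u$ and $\delta=(0,w)$. We call these *hidden solutions* of *finite* and *tangent* type. For both types, (3.2) also holds with $z$ and $\tilde z$ exchanged. Applying $d/dt+2$ to (3.2) gives

$$(F+\tilde Z_j)w_{j+1}+(Z_{j+1}-X_j)w_j=\tilde z_jx_{j+1}w_j+(z_{j+1}-x_j)x_jw_{j-1}. \tag{3.3}$$

**Lemma 3.2.** If $F\ne0$, no component $w_j$ of a hidden solution vanishes identically.

*Proof.* Otherwise $w_j\equiv0$ and $w_{j-1}\not\equiv0$ for some $j$. By analyticity, (3.1) gives $x_j\equiv0$, and (3.2) at index $j-1$ gives $z_j\equiv x_{j-1}$. Hence $X_j\equiv0$, and the equation for $x_j$ gives $F=0$. ∎

Putting $q_j=w_{j+1}/w_j$ in (3.2) and (3.3), we obtain

$$\prod_jq_j=1,\qquad x_j-z_{j+1}=\tilde z_jq_j,\qquad x_j-\tilde z_{j+1}=z_jq_j, \tag{3.4}$$

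$$(F+\tilde Z_j)q_j+Z_{j+1}-X_j=\tilde z_j\Big(x_{j+1}-x_j\frac{q_j}{q_{j-1}}\Big). \tag{3.5}$$

Over any field, a triple $(u,\tilde u,q)$ with $Hu=H\tilde u$ is called *admissible* if it satisfies (3.4) and (3.5). It is called *stationary* if it satisfies (3.4), both $u$ and $\tilde u$ are equilibria, and for some scalar $\mu$,

$$x_{j+1}=-\mu q_j\quad\text{for all }j. \tag{3.6}$$

At equilibria, the left side of (3.5) vanishes by (3.4). Hence stationary triples are admissible.

The quadratic map $Q$ has many nonzero zeros, so the model is degenerate at infinity. The next lemma controls admissible triples near these directions.

**Lemma 3.3.** Let $(u,\tilde u,q)$ be admissible over a non-archimedean field $\mathbb K$, and put $M=\max(\|u\|,\|\tilde u\|)$. Suppose that $h\in\mathbb K$ satisfies $|h|<M$ and

$$\max\big(|F|,\ \|Q(u)-hu\|,\ \|Q(\tilde u)-h\tilde u\|\big)<|h|M. \tag{3.7}$$

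Then

(a) for some $j$, $|x_j|=M$ and $|h|<|z_{j-1}|=|\tilde z_{j-1}|<M$;

(b) the residue field has positive characteristic.

**Lemma 3.4.** Let $F$ be zero or a rational number with even numerator in lowest terms. If $(u,\tilde u,q)$ is a complex stationary triple, then $F=0$ and $u=\tilde u=0$.

Both lemmas are proved in Appendix B. We also use Lemma A.1, which produces an asymptotically radial arc on an invariant variety without equilibria.

Define the polynomial maps $\varphi_k(u)=\frac{d^k}{dt^k}H\Psi_t(u)\big|_{t=0}$. By Hilbert's basis theorem there is $L$ such that the equations $\varphi_k(u)=\varphi_k(\tilde u)$ for $k<L$ imply them for all $k$, and likewise for $D\varphi_k(u)\delta=0$. Put $\varphi=(\varphi_k)_{k<L}$. Assertions 1 and 2 say, respectively, that $\varphi$ is injective and that it is an immersion.

*Proof of Theorem 3.1.* Let $\mathcal E_J$ be the set of $F\in\mathbb C$ that admit a complex stationary triple. It contains $0$. By Chevalley's theorem it is constructible, hence finite or cofinite. By Lemma 3.4 it omits the stated rational numbers, so it is finite.

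Let $F\notin\mathcal E_J$, and suppose that a hidden solution exists. We run the following argument first for the tangent type and then for the finite type.

Let $Y\subset\mathbb C^{2J}$ be the Zariski closure of the curve $(u(t),\tilde u(t))$. Its ideal is prime and stable under differentiation along the flow. Thus $Y$ is irreducible and invariant, and its function field $\mathbb C(Y)$ embeds in the meromorphic functions of $t$.

*Step 1: $Y$ contains no equilibrium.* For the tangent type, $D\varphi(u)$ has a kernel along the curve, and therefore on all of $Y$. At an equilibrium with Jacobian $\mathcal L$, this kernel is $\bigcap_k\ker H\mathcal L^k$. It contains an eigenvector $(0,w)$ of $\mathcal L$, say with eigenvalue $\mu-1$. This eigenvector generates a hidden solution, so all $w_j\neq0$ by Lemma 3.2. Then (3.1) and (3.2) give a stationary triple, contrary to $F\notin\mathcal E_J$.

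For the finite type, an equilibrium in $Y$ with $u\ne\tilde u$ gives a stationary triple with $\mu=1$ in the same way. It remains to exclude $u=\tilde u$. The tangent type has been ruled out, so $\varphi$ is locally injective. Since $\varphi(u)=\varphi(\tilde u)$ on $Y$, a diagonal point of $Y$ would have a neighborhood in $Y$ contained in the diagonal. By irreducibility all of $Y$ would lie in the diagonal, which is false.

*Step 2: generic points of $Y$ are admissible.* Equations (3.2) and (3.3) are linear in $w$, with coefficients in $\mathbb C(Y)$. They have a solution in $\mathbb C(Y)^N$ without zero entries. For the finite type, take $\tilde z-z$. For the tangent type, such a solution exists over an extension field by Lemma 3.2. The solution space over $\mathbb C(Y)$ therefore lies in no coordinate hyperplane, and so not in their union.

We obtain rational functions $q_j$ that make $(u,\tilde u,q)$ admissible on a dense Zariski open set $Y^\circ\subset Y$.

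*Step 3: passage to infinity.* Lemma A.1 now yields an admissible triple over $\mathbb C((s))$ and an element $h$ satisfying (3.7). Here we use $|F|=1<|h|M$. Lemma 3.3(b) excludes $|h|<M$. Since $\|Q(u)\|,\|Q(\tilde u)\|\le M^2$, we conclude that $|h|=M>1$.

Divide $u$ and $\tilde u$ by $h$ and set $s=0$. This gives complex vectors $c,\tilde c$, not both zero, with

$$Q(c)=c,\qquad Q(\tilde c)=\tilde c,\qquad Hc=H\tilde c.$$

They are equilibria for zero forcing. If $c^i=0$, then $c^{i+1}=0$, and the same holds for $\tilde c$. Hence neither vector has a zero entry.

By (3.4), all $|q_j|\le1$, and so all $|q_j|=1$. Since $|F/h^2|<1$, the triple $(c,\tilde c,q|_{s=0})$ is admissible for zero forcing. The left side of (3.5) vanishes and no $\tilde z_j$ does, so $x_{j+1}/q_j$ is independent of $j$. We have found a nonzero stationary triple for zero forcing, which contradicts Lemma 3.4. ∎

**Remark 3.1.** Nonzero exceptions exist. For $F=-5/9$, the values $x_j=-2/3$, $z_j=\tilde z_j=-1/3$, $q_j=1$ form a stationary triple, and assertion 2 fails.

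Theorem 3.1 verifies Assumption 2.2 of [13] at every state. As in that paper, it implies an inequality for sampled data, which here is uniform in the state.

**Corollary 3.5.** Let $F\in\mathbb R\setminus\mathcal E_J$. There is $\tau_0>0$ such that for each $\tau\in(0,\tau_0]$ there is $c>0$ with

$$\max_{0\le i<L}|H\Psi^i(u)-H\Psi^i(v)|\ge c|u-v|,\qquad u,v\in B(3\rho). \tag{3.8}$$

*Proof.* The injective immersion $\varphi$ satisfies $|\varphi(u)-\varphi(v)|\ge c'|u-v|$ on the compact ball. As $\tau\to0$, the difference quotients $\tau^{-k}\sum_i(-1)^{k-i}\binom kiH\Psi_{i\tau}$ converge to $\varphi_k$ in $C^1(B(3\rho))$. For small $\tau$ they satisfy the same inequality with $c'/2$, which gives (3.8). ∎

### 3.2. Error bound without the covariance projection

**Theorem 3.6 (Error bound of the non-projected EnKF).** Let $F\in\mathbb R\setminus\mathcal E_J$, $0<\tau\le\tau_0$, $a>0$, $\kappa\ge1$ and $m\ge J+1$. For every sufficiently small $\eta>0$, there are $C,r_0>0$ and $\theta\in(0,1)$ such that the filter of Definition 2.1 with $\alpha=ar$ satisfies

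$$\mathbb E[S_n]\le C(\theta^n+r^2) \tag{3.9}$$

for all $n\in\mathbb N$, $r\le r_0$, $u_0\in B(\rho)$ and $\bar v_0\in B(2\rho)$.

Moreover, there is $c>0$, independent of $r$, such that if $|\bar v_0-u_0|\le c$, then the probability of a restart by time $n$ is at most $Cne^{-c/r^2}$.

Put

$$e_n=\bar v_n-u_n,\quad \Sigma_n=r^{-2}P_n,\quad \hat\Sigma_n=r^{-2}\hat P_n^\alpha,\quad A_n=D\Psi(\bar v_{n-1}),\quad W_n=|e_n|^2_{\Sigma_n}.$$

The next two lemmas adapt the classical covariance bounds [14] and the stability argument for the extended Kalman filter [15]. Their constants depend only on $J,F,\tau,a,\kappa$. They hold for sufficiently small $\eta$, and for $r$ sufficiently small depending also on $\eta$ and $m$. The proofs are in Appendix B.

**Lemma 3.7.** There are $\Lambda,C_1>0$ such that, for all $n$, we have $\lambda I\preceq\Sigma_n\preceq\Lambda I$ and

$$|\hat v_n-\Psi(\bar v_{n-1})|\le C_1r^2,\qquad \tfrac12a^2I\preceq\hat\Sigma_n-A_n\Sigma_{n-1}A_n^\top\preceq2a^2I. \tag{3.10}$$

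If the steps $i=n-L+1,\dots,n$ are accepted and have $|\xi_i|\le\eta$, then $|e_n|\le C_1\eta$.

**Lemma 3.8.** There are $\theta_0\in(0,1)$ and $\omega>0$ such that, if step $n$ is accepted and $W_{n-1}\le\omega$, then

$$W_n\le\theta_0W_{n-1}+r^2+|\xi_n|^2. \tag{3.11}$$

These estimates are local. The restart makes them global; an innovation test was used for a related purpose in [16].

*Proof of Theorem 3.6.* Take $\eta$ so small that $C_1^2\eta^2\le\lambda\omega$. Choose $\omega_1\in(0,\omega]$ and then $\varepsilon\in(0,\eta]$ small. Call time $n$ *locked* if $W_n\le\omega_1$, and call step $n$ *quiet* if $|\xi_n|\le\varepsilon$. We require

$$\Lambda\omega_1\le\rho^2,\qquad r^2+\varepsilon^2\le(1-\theta_0)\omega_1/2.$$

By Lemma 3.7 the gain is bounded, and $|\hat v_n-u_n|\le C(\sqrt{W_{n-1}}+r^2)$. So for small $\omega_1$, $\varepsilon$ and $r$, a quiet step that follows a locked time is accepted. By (3.11), it is again locked.

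Choose $T'$ with $\theta_0^{T'}\omega\le\omega_1/2$, and consider a block of $T=L+T'$ quiet steps.

- If it contains no restart, Lemma 3.7 gives $W\le\omega$ after $L$ steps. By (3.11), the block ends locked.
- If it contains a restart, the first one is locked with conditional probability $p=(a\sqrt{\omega_1}/(2\rho))^J>0$. The filter then stays locked until the end of the block.

Let $\pi_n$ be the probability that time $n$ is not locked, and put $\beta=\mathbb P(|\xi_1|>\varepsilon)\le Ce^{-c/r^2}$. We have shown that

$$\pi_{n+T}\le(1-p)\pi_n+T\beta,\qquad\text{hence}\qquad \pi_n\le(1-p)^{\lfloor n/T\rfloor}+T\beta/p.$$

Since $W_n\le9\rho^2/\lambda$ always holds, (3.11) yields

$$\mathbb E[W_n]\le\theta_0\,\mathbb E[W_{n-1}]+(N+1)r^2+9\rho^2\lambda^{-1}(\pi_{n-1}+\beta).$$

Iterating this and using $S_n\le\Lambda W_n+J\Lambda r^2$ proves (3.9).

Finally, if $|e_0|\le a\sqrt{\omega_1}$, then time $0$ is locked. No restart occurs before the first step that is not quiet, which proves the last assertion. ∎

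**Corollary 3.9.** For $F$ and $\tau$ as in Theorem 3.6, small $r$, and any prior on $B(\rho)$, the mean squared error of the Bayesian filter $\mathbb E[u_n\mid y_1,\dots,y_n]$ is at most $C(\theta^n+r^2)$.

*Proof.* The conditional mean minimizes the mean squared error, and $|e_n|^2\le S_n$. ∎

### 3.3. Lower bound with the covariance projection

**Theorem 3.10 (Lower bound for the projected EnKF).** Let $J\ge4$ be even, let $F\ge4$ be an even integer, and let $a>0$. Take the true state $u_n\equiv F\mathbf1$. For every sufficiently small $\tau$ there is $c>0$ such that, for fixed $m$ and $\eta$, all sufficiently small $r$ and all $\alpha\ge ar$, the following hold.

(a) The projected PO method satisfies $\limsup_n\mathbb E[S_n]\ge c/\log(1/r)$.

(b) The filter of Definition 2.1 with the projected gain, and with any choice of ensemble about the updated mean, satisfies $\limsup_n\mathbb E[S_n]\ge c\,r/\log(1/r)$.

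Thus neither filter has long-time error $\mathcal O(r^2)$. For $F=8$ and small $\tau$, Theorems 3.6 and 3.10(b) apply with the same parameters, and the filters differ only in the cross-covariance used in the gain.

The proof uses an indefinite Lyapunov function, as in Chetaev's instability theorem. Write an error as $\delta=(e,w)$, with $e=H\delta$. The linearization at $F\mathbf1$ gives

$$\dot w_j=-w_j-Fw_{j-1}+Fe_{j+1}.$$

The operator acting on $w$ is normal, and its eigenvalues have real parts $-1-F\cos(2\pi k/N)$. Some of these are positive, because some cosine is at most $-1/2$. None is zero, because $2\cos(2\pi k/N)$ is an algebraic integer and $-2/F$ is not. Let $w=w_++w_-$ be the orthogonal decomposition into unstable and stable parts, and put

$$U(\delta)=|w_+|^2-|w_-|^2-|e|^2,\qquad A=D\Psi(F\mathbf1).$$

**Lemma 3.11.** For sufficiently small $\tau$, the block $A_{we}$ mapping $e$ to $w$ is invertible. Moreover, there is $\nu>0$ such that, whenever $\lambda I\preceq G\preceq I$,

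$$U\big((I-H^\top GH)A\delta\big)\ge U(\delta)+\nu\tau|\delta|^2 .$$

*Proof.* The block $A_{we}$ is $\tau F$ times a cyclic shift, up to $\mathcal O(\tau^2)$. Let $\nu$ be the smallest modulus of the real parts above. One step increases $|w_+|^2-|w_-|^2$ by at least $2\nu\tau|w|^2-C\tau|e||w|-C\tau^2|\delta|^2$. The new value of $|e|^2$ is at most

$$(1-\lambda)^2(|e|+C\tau|\delta|)^2\le(1-\lambda)|e|^2+C\tau^2|\delta|^2.$$

Young's inequality gives the claim for small $\tau$. ∎

*Proof of Theorem 3.10.* In case (a), let $\delta_n$ be the error of a fixed member $k$, and put $\zeta_n=\xi_n+\xi_n^{(k)}$. An *escape* means $|\delta_n|>\varepsilon_1$, for a small constant $\varepsilon_1<1$. In case (b), let $\delta_n=\bar v_n-u_n$ and $\zeta_n=\xi_n$, and let an escape mean $S_n>r$.

Start at any time $n_0$ at which there is no escape. Until an escape or a restart, (2.3) and Taylor's formula give

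$$\delta_n=(I-H^\top G_nH)(A\delta_{n-1}+b_n)+H^\top G_n\zeta_n,\qquad|b_n|\le C(|\delta_{n-1}|^2+r),$$

where $G_n$ and $b_n$ are determined before $\zeta_n$ is drawn. At a restart, keep the value given by this recursion. After an escape or a restart, continue the recursion with $G_n=I$ and $b_n=0$.

By Lemma 3.11 and Young's inequality, for small $\varepsilon_1$ there is $\gamma\in(0,1)$ such that $U_n=U(\delta_n)$ satisfies

$$U_n\ge U_{n-1}+\gamma|\delta_{n-1}|^2-\Xi_n,\qquad \Xi_n=C(r^2+|\zeta_n|^2). \tag{3.12}$$

We use $|U|\le|\delta|^2$ and proceed in three stages.

First, the negative parts satisfy $U_n^-\le(1-\gamma)U_{n-1}^-+\Xi_n$. After $\mathcal O(\log(1/r))$ steps, Markov's inequality gives $U\ge-Cr^2$ with probability at least $1/2$.

Second, for any constant $D$, two more steps give $U\ge Dr^2$ with probability bounded below independently of $r$. If $|\delta|\ge Rr$ with $R$ large, this follows from (3.12). Suppose instead that $|\delta|<Rr$. Since $\lambda I\preceq G_n\preceq I$, the Gaussian noise places the observed error within $r$ of any target of size $\mathcal O(r)$, with probability bounded below. Take the successive targets $R'rA_{we}^{-1}w_*$ and $0$, where $w_*$ is an unstable unit vector. The resulting error is $(0,R'rw_*)+\mathcal O((R+1)r)$, and a large $R'$ gives the claim.

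Third, (3.12) gives $U_n\ge(1+\gamma)U_{n-1}-\Xi_n$. Numbering the next steps by $i=1,2,\dots$, we have after $l$ steps

$$U\ge(1+\gamma)^l\Big(Dr^2-\sum_{i\ge1}(1+\gamma)^{-i}\Xi_i\Big).$$

For large $D$, the bracket exceeds $r^2$ with probability at least $1/2$.

Consequently $|\delta_n|>1$ within $T=\mathcal O(\log(1/r))$ steps, with probability at least some $p>0$ independent of $r$ and $n_0$. This forces an escape or a restart. For small $r$, a restart before an escape requires $|\xi_n|>\min(\eta,\rho)/2$ at one of these steps, and the probability of that tends to zero.

Hence every window of $T+1$ times contains an escape with probability at least $p/2$. The sum of $\mathbb E[S_n]$ over the window is at least $\varepsilon_1^2p/2$ in case (a), after averaging over $k$, and at least $rp/2$ in case (b). Dividing by $T+1$ completes the proof. ∎

## 4. Conclusions

Every other site determines the state of the Lorenz 96 model, along every trajectory and in every even dimension, for all but finitely many forcings and in particular for $F=8$. For this forcing, a short observation interval and small noise, the EnKF of Definition 2.1 is accurate at the noise level uniformly in time. Its projected counterpart is not. This gives a rigorous form of the information transfer observed numerically in [6].

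Several limitations remain. The proof gives no explicit values for $L$, $\tau_0$, $r_0$ or $C$, and recovery by random restarts can be very slow. The upper bound does not cover the non-projected algorithm of [6] literally, since that algorithm inflates only the gain and never restarts. The lower bound concerns one trajectory, not a typical one.

It is open whether $\mathcal E_J$ contains a positive real number, and whether sparser patterns are observable. Lemma A.1 and Section 3.2 do not depend on the pattern, so the remaining work for another pattern is the algebraic analysis of Section 3.1.

## Appendix A. Invariant varieties

The following lemma is a variant of the principle that an invariant subvariety of a foliation of projective space meets the singular set; see [17]. Its proof is Bott's vanishing argument [18]. We apply that argument on the graph of the vector field, so that it also gives information at degenerate singular points.

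**Lemma A.1.** Let $g:\mathbb C^d\to\mathbb C^d$ be polynomial. Let $Y\subset\mathbb C^d$ be an irreducible variety that is invariant under $\dot p=g(p)-p$ and contains no equilibrium. Let $Y^\circ\subset Y$ be dense and Zariski open. Then there are a meromorphic arc $p(s)$, lying in $Y^\circ$ for small $s\ne0$, and $h\in\mathbb C((s))$ such that

$$M:=\|p\|>1,\qquad |h|M>1,\qquad\|g(p)-hp\|<|h|M .$$

*Proof.* We have $n=\dim Y\ge1$. Let $\Gamma\subset\mathbb P^d\times\mathbb P^d$ be the closure of $\{([1:p],[1:g(p)]):p\in Y\}$. We claim that $\Gamma$ meets the diagonal. Suppose that it does not.

For linearly independent $a,b\in\mathbb C^{d+1}$, let $a^\perp$ be the component of $a$ orthogonal to $b$. With the Hermitian product linear in its first argument, put

$$\vartheta=\frac{\langle da,a^\perp\rangle}{\langle a^\perp,a^\perp\rangle},\qquad \vartheta_0=\frac{\langle da,a\rangle}{\langle a,a\rangle}.$$

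Rescaling $b$ changes neither form, and the substitution $a\mapsto ta$ adds $dt/t$ to both. Thus $\vartheta-\vartheta_0$, $\Omega=\bar\partial\vartheta$ and $\Omega_0=\bar\partial\vartheta_0$ are smooth forms on the complement of the diagonal.

The form $\Omega_0$ is a nonzero multiple of the Fubini–Study form of the first factor. The difference $\Omega^n-\Omega_0^n$ is $\bar\partial$ of a form of type $(n,n-1)$, so it is exact on $\Gamma$. Stokes' theorem for compact analytic varieties [19, Chapter 0] gives

$$\int_\Gamma\Omega^n=\int_\Gamma\Omega_0^n\ne0.$$

On the smooth part of $Y$, take $a=(1,p)$ and $b=(1,g(p))$. The holomorphic tangent field $f=g(p)-p$ satisfies $da(f)=b-a$, so $\vartheta(f)=-1$. Therefore $\iota_f\Omega=-\bar\partial(\vartheta(f))=0$. Since $f\ne0$, the top-degree form $\Omega^n$ vanishes there. This contradiction proves the claim.

Choose a holomorphic disc in $\Gamma$ centered on the diagonal whose punctured part lies over $Y^\circ$. Its center is at infinity, because $Y$ has no equilibrium. Hence $M>1$. The Laurent vectors $(1,p)$ and $(1,g(p))$ have proportional leading coefficients, so some $h\ne0$ satisfies

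$$\|(1,g(p))-h(1,p)\|<|h|M.$$

The first coordinate gives $1\le\max(|1-h|,|h|)<|h|M$. ∎

## Appendix B. Proofs

*Proof of Lemma 3.3.* Divide $u,\tilde u,h$ by an entry of maximal absolute value, and divide $F$ by its square. This preserves admissibility. We may therefore assume $M=1$ and $|F|<\epsilon:=|h|<1$.

Call an entry *large* if its absolute value is $1$, and *small* otherwise. By (3.7), for $u$ and likewise for $\tilde u$,

$$|Q(u)^i|=\epsilon\ \text{ if }u^i\text{ is large},\qquad|Q(u)^i|<\epsilon\ \text{ if }u^i\text{ is small}. \tag{B.1}$$

By (3.4),

$$X_{j+1}=\tilde X_{j+1}=-z_j\tilde z_jq_j. \tag{B.2}$$

Subtract $h(\tilde z_jq_j+z_{j+1}-x_j)=0$ from the left side of (3.5). Then (3.7) gives

$$|\tilde z_j|\,\Big|x_{j+1}-x_j\frac{q_j}{q_{j-1}}\Big|<\epsilon\max(1,|q_j|). \tag{B.3}$$

*Step 1: some $x_j$ is large.* Suppose that all $x_j$ are small. Then some $z_j$ or $\tilde z_j$ is large; the argument is the same in both cases, so say $z_j$. We apply (B.1) three times:

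- $|X_{j+1}|<\epsilon$ shows that $z_{j+1}$ is small.
- Hence $|Z_{j+1}|<\epsilon$, which gives $|x_{j+1}|<\epsilon$.
- $|X_j|<\epsilon$ gives $|z_{j-1}|<\epsilon$.

Thus $|Z_j|=|x_j||x_{j+1}-z_{j-1}|<\epsilon$, which contradicts (B.1).

*Step 2: the neighbors of a large $x_j$.* From $|X_j|=|\tilde X_j|=\epsilon$ we get $|z_{j-1}|,|\tilde z_{j-1}|\ge\epsilon$. From $|Z_j|,|\tilde Z_j|\le\epsilon$, both $z_{j-1}$ and $\tilde z_{j-1}$ are within $\epsilon$ of $x_{j+1}$. They therefore have a common absolute value $\gamma_j\in[\epsilon,1]$. With (B.2), we obtain

$$|q_{j-1}|=\frac{\epsilon}{\gamma_j^2},\qquad|z_j-x_{j-1}|=|\tilde z_j-x_{j-1}|=\frac\epsilon{\gamma_j}. \tag{B.4}$$

Also, $x_{j+1}$ is large if and only if $\gamma_j=1$.

*Step 3: $\gamma_j<1$.* Suppose that $\gamma_j=1$. Then $x_{j+1}$ is large, and $|q_j/q_{j-1}|=\gamma_{j+1}^{-2}$. If $\gamma_{j+1}<1$, the left side of (B.3) equals $1/\gamma_{j+1}>1$. Its right side is $\max(\epsilon,\epsilon^2/\gamma_{j+1}^2)\le1$, which is impossible. So $\gamma_{j+1}=1$. By induction all $|q_i|=\epsilon$, contradicting $\prod_iq_i=1$.

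In particular, no two consecutive $x_i$ are large.

*Step 4: $\gamma_j>\epsilon$.* Suppose that $\gamma_j=\epsilon$. Since $x_{j-1}$ is small, (B.4) shows that $z_j$ and $\tilde z_j$ are large and that $|q_{j-1}|=1/\epsilon$. Since $x_{j+1}$ is small, (B.1) and (B.2) give $|q_j|<\epsilon$. Then (B.3) gives $|x_{j+1}|<\epsilon$, and so $|Z_{j+1}|<\epsilon$. But $z_{j+1}=x_j-\tilde z_jq_j$ is large, contradicting (B.1).

This proves (a). By (B.4), both neighbors $z_{j-1},z_j$ of a large $x_j$ are small. Hence no two adjacent sites of $u$ are large.

*Step 5: proof of (b).* Suppose that the residue characteristic is zero, so that $|n|=1$ for all positive integers $n$. Write $b\approx b'$ if $|b-b'|<|b'|$.

Let $u^i$ be large, and suppose that $u^{i+3l}\approx u^i$ for $0\le l<n$. By (B.1), $\epsilon\le|u^{i-1}|<1$. At the small sites $i+3l+1$, (B.1) gives $|u^{i+3l+2}-u^{i+3l-1}|<\epsilon$. Hence $u^{i+3l-1}\approx u^{i-1}$ for $0\le l\le n$.

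At the large sites $i+3l$, (3.7) now gives $u^{i+3l+1}-u^{i+3l-2}\approx hu^i/u^{i-1}$. Summing over $l<n$, we find

$$|u^{i+3n-2}-u^{i-2}|=|n\,hu^i/u^{i-1}|>\epsilon. \tag{B.5}$$

If $u^{i+3l}\approx u^i$ for all $l$, take $n=J$. The left side of (B.5) is then zero, which is impossible.

Otherwise choose the progression maximal, so that $|u^i-u^{i-3}|=|u^{i+3n}-u^{i+3n-3}|=1$. Applying (B.1) at the small sites $i-1$ and $i+3n-1$ gives $|u^{i-2}|<\epsilon$ and $|u^{i+3n-2}|<\epsilon$. This again contradicts (B.5). ∎

*Proof of Lemma 3.4.* A counterexample is specified by polynomial equations and inequations over $\mathbb Q$. By the Nullstellensatz, we may take its entries to be algebraic numbers. We use a $2$-adic absolute value, for which $|F|<1$.

The equilibrium equation for $x_{j+1}$, together with (3.4) and (3.6), gives

$$x_{j+1}(\mu-z_j\tilde z_j)=\mu F,\qquad|\mu|^N=\prod_j|x_j|. \tag{B.6}$$

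If $|x_{j+1}|>1$, then $\mu\neq0$ by (3.6). Therefore

$$|x_{j+1}|>1\quad\Longrightarrow\quad|z_j\tilde z_j|=|\mu|. \tag{B.7}$$

The difference $\tilde z_{j+1}-z_{j+1}$ equals $q_j(\tilde z_j-z_j)$ by (3.4). It also equals $-x_{j+1}(\tilde z_j-z_j)$ by the equilibrium equations. Hence either $\tilde z=z$ or $\mu=1$.

*Step 1: $M=\max(\|u\|,\|\tilde u\|)\le1$.* Suppose that $M>1$. Lemma 3.3(a) with $h=1$ gives $j$ with $|x_j|=M$ and $|z_{j-1}|=|\tilde z_{j-1}|=\gamma\in(1,M)$. By (B.7), $|\mu|=\gamma^2>1$, so $\tilde z=z$.

The equation $z_j=F+x_j(x_{j+1}-z_{j-1})$ gives $|x_{j+1}-z_{j-1}|\le1$, and so $|x_{j+1}|=\gamma$. Then (B.7) and (3.6) give $|z_j|=\gamma$ and $|q_j|=1/\gamma$.

It follows that $|z_{j+1}|=|x_j-z_jq_j|=M\ne\gamma$, so $|x_{j+2}|\le1$ by (B.7). Consequently

$$M=|z_{j+1}|=|F+x_{j+1}(x_{j+2}-z_j)|=\gamma^2=|\mu|.$$

But $|\mu|^N=\prod_i|x_i|<M^N$, a contradiction.

*Step 2: some entry has absolute value less than $1$.* The equation $u^{i+1}=F+u^i(u^{i+2}-u^{i-1})$ propagates this property around the ring. As $Hu=H\tilde u$, both $\|u\|$ and $\|\tilde u\|$ are less than $1$. Then

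$$\|u-F\mathbf1\|=\|Q(u)\|\le\|u\|\,\|u-F\mathbf1\|$$

forces $u=F\mathbf1$, and likewise $\tilde u=F\mathbf 1$. Now (3.4) gives $Fq_j=0$. This is the case $F=0$, $u=\tilde u=0$.

*Step 3: all entries have absolute value $1$.* Then $|\mu|=|q_j|=1$. We pass to the residue field, where $2=F=0$ and no entry vanishes. By (B.6), $z_j\tilde z_j=\mu$.

Suppose first that $\tilde z=z$. Square roots are unique in characteristic $2$, so all $z_j$ equal one value $\sigma\ne0$. The equilibrium equations become

$$x_{j+1}=\sigma(\sigma+x_j),\qquad x_j^2+(\sigma+1)x_j+1=0.$$

Thus $\Delta_j=x_{j+1}+x_j$ lies in $\{0,\sigma+1\}$ and satisfies $\Delta_{j+1}=\sigma\Delta_j$. If $\Delta_j\ne0$, then $\Delta_j=\Delta_{j+1}=\sigma+1$. This forces $\sigma=1$, and so $\Delta_j=0$ after all. Hence all $x_j$ equal one value $x$, with $(\sigma+1)x=\sigma^2$. The quadratic equation gives $x=\sigma+1$. Then $\sigma^2+1=\sigma^2$, a contradiction.

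Suppose next that $\mu=1$. By (3.4), (3.6) and the equilibrium equation for $z_{j+1}$,

$$z_{j+1}=x_j+\tilde z_jx_{j+1},\qquad\tilde z_{j+1}=x_j+z_jx_{j+1},\qquad z_{j+1}=x_{j+1}(x_{j+2}+z_j).$$

Put $t_j=z_j+\tilde z_j$. Adding these equations in pairs and multiplying the first two, we obtain

$$t_{j+1}=x_{j+1}t_j=x_j+x_{j+1}x_{j+2},\qquad 1=x_j^2+x_jx_{j+1}t_j+x_{j+1}^2.$$

Substituting for $x_{j+1}t_j$ in the last identity gives

$$x_jx_{j+1}x_{j+2}=1+x_{j+1}^2. \tag{B.8}$$

Substituting $t_j=x_{j-1}+x_jx_{j+1}$ instead, and using (B.8) at index $j-1$, gives $x_{j+1}^2(x_j+1)^2=0$. Hence all $x_j=1$, and (B.8) reads $1=0$. ∎

In the remaining proofs, $\ell\ge1$ bounds $|D\Psi|$ on $B(3\rho)$, and $\Sigma_n^+=r^{-2}P_n^+$. We use the standard identities, valid for $\Sigma\succ0$ and $b>0$,

$$(\Sigma_n^+)^{-1}=\hat\Sigma_n^{-1}+H^\top H,\qquad |\chi|^2_{A\Sigma A^\top+bI}=\min_{\chi'}\big\{|\chi'|_\Sigma^2+b^{-1}|\chi-A\chi'|^2\big\}. \tag{B.9}$$

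*Proof of Lemma 3.7.* We first extend (3.8) to approximate orbits. Let $p_1,\dots,p_L\in B(2\rho)$ satisfy $|p_i-\Psi(p_{i-1})|\le\epsilon$. Then $|p_i-\Psi^{i-1}(p_1)|\le C\epsilon$. For any exact orbit $p'_1,\dots,p'_L$ in $B(\rho)$, (3.8) therefore gives

$$|p_L-p_L'|\le C_*\big(\epsilon+\max_i|H(p_i-p_i')|\big). \tag{B.10}$$

Differentiating (3.8) gives $\max_i|HD\Psi^{i-1}(p_1)\chi|\ge c|\chi|$. The products $D\Psi(p_{i-1})\cdots D\Psi(p_1)$ differ from $D\Psi^{i-1}(p_1)$ by $\mathcal O(\epsilon)$. For $\epsilon$ below some $\epsilon_*>0$, they satisfy the same inequality with $c/2$. Variation of constants then gives, for arbitrary vectors $\chi_1,\dots,\chi_L$ and a larger $C_*$,

$$|\chi_L|^2\le C_*\Big(\sum_{i=1}^L|H\chi_i|^2+\frac1{2a^2}\sum_{i=2}^L|\chi_i-D\Psi(p_{i-1})\chi_{i-1}|^2\Big). \tag{B.11}$$

The lower bound $\Sigma_n\succeq\lambda I$ follows from $\hat\Sigma_n\succeq a^2I$, (B.9) and (2.2). It is immediate at restarts.

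Choose $\Lambda$ larger than $\kappa^LC_*$, than $a^2$, and than the first $L$ iterates of $b\mapsto\kappa(\ell^2b+2a^2)$ starting from $a^2$. We prove $\Sigma_n\preceq\Lambda I$ by induction, assuming it at all earlier times.

At those times, each member lies within $\sqrt{m\Lambda}\,r$ of the mean. Taylor's formula gives, for $i\le n$,

$$|\hat v_i-\Psi(\bar v_{i-1})|\le C\operatorname{tr}P_{i-1},\qquad |\hat P_i-A_iP_{i-1}A_i^\top|\le C_mr^3.$$

So (3.10) holds for small $r$, and $|K_i|\le|\hat\Sigma_i|\le\hat\Lambda:=\ell^2\Lambda+2a^2$. At accepted steps,

$$|\bar v_i-\Psi(\bar v_{i-1})|\le(\hat\Lambda+1)\eta\le\epsilon_*, \tag{B.12}$$

provided that $\eta$ and then $r$ are small.

If one of the last $L$ times is a restart or the initial time, the bound on $\Sigma_n$ follows from $|\Sigma_i|\le\kappa(\ell^2|\Sigma_{i-1}|+2a^2)$. Otherwise the last $L$ steps are accepted. For each of them, (2.2), (3.10) and (B.9) give

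$$\kappa|\chi|^2_{\Sigma_i}\ge|H\chi|^2+\min_{\chi'}\Big\{|\chi'|^2_{\Sigma_{i-1}}+\frac{|\chi-A_i\chi'|^2}{2a^2}\Big\}.$$

Iterating this $L$ times and applying (B.11) yields $|\chi|_{\Sigma_n}^2\ge\kappa^{-L}C_*^{-1}|\chi|^2$. This closes the induction.

Finally, an accepted step has $|y_i-H\bar v_i|=|(I-HK_i)d_i|\le\eta$. If also $|\xi_i|\le\eta$, then $|He_i|\le2\eta$. The last assertion follows from (B.10) and (B.12). ∎

*Proof of Lemma 3.8.* Put $\hat e=\hat v_n-u_n$. The update of the mean reads $(\Sigma_n^+)^{-1}e_n=\hat\Sigma_n^{-1}\hat e+H^\top\xi_n$. Take the inner product with $e_n$ and apply the Cauchy–Schwarz inequality with (B.9). This gives

$$W_n\le|e_n|^2_{\Sigma_n^+}\le|\hat e|^2_{\hat\Sigma_n}+|\xi_n|^2.$$

By (3.10) and Taylor's formula, $\hat e=A_ne_{n-1}+b_n$ with $|b_n|\le C(|e_{n-1}|^2+r^2)$. Let $\sigma=(1+4\ell^2\Lambda/a^2)^{-1}$. Use the lower bound in (3.10), and take $\chi'=(1-\sigma)e_{n-1}$ in (B.9):

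$$|\hat e|^2_{\hat\Sigma_n}\le\Big((1-\sigma)^2+\frac{4\ell^2\Lambda}{a^2}\sigma^2\Big)W_{n-1}+\frac4{a^2}|b_n|^2\le(1-\sigma)W_{n-1}+C_2(W_{n-1}^2+r^4).$$

The claim follows with $\omega=\sigma/(2C_2)$ and $\theta_0=1-\sigma/2$, once $C_2r^2\le1$. ∎
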